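# Counting saddle cuts in multi-objective multistage stochastic linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many subproblems must be solved to approximate the entire Pareto frontier of a stochastic linear program when cuts are shared between weights. The setting is a scenario tree with $N$ nodes, $n$ state variables, a fixed number $o\ge2$ of objectives, costs normalized to $[0,1]$, and a known state trajectory that is feasible with margin $\rho$. We give a deterministic algorithm that certifies accuracy $\varepsilon$ at every weight after $O\big(nN(\varepsilon^{-(o-1)/2}+\log(1/\rho))\big)$ subproblem solves. The factor $\log(1/\varepsilon)$ that an isolated weight can require is thus paid once, rather than once per weight. For deterministic algorithms and node-dependent data, we prove a matching lower bound of order $nN\varepsilon^{-(o-1)/2}$ whenever $n$ or the branching of the tree is bounded. Only subproblem solves are counted; between them, the algorithm computes means of log-concave distributions. We also show that a bi-objective Benders algorithm from the literature, which moves the weight by simplex steps, need not terminate.

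**Keywords** multi-objective · Benders decomposition · oracle complexity · stochastic programming

## 1 Introduction

A linear program with $o\ge 2$ objectives is commonly studied through its weighted sums:

$$V(\lambda)=\min_{x\in X}\lambda^\top Cx,\qquad \lambda\in\Delta=\{\lambda\in\mathbb R^o_+:\mathbf 1^\top\lambda=1\},\tag{1}$$

where $X$ is a polytope and $C$ has $o$ rows. The concave function $V$ determines the Pareto frontier, so the frontier can be approximated by bounding $V$.

**Definition 1** An *$\varepsilon$-certificate* is a linear relaxation and a linear restriction of (1) whose optimal values satisfy $\underline V(\lambda)\le V(\lambda)\le\overline V(\lambda)\le\underline V(\lambda)+\varepsilon$ for every $\lambda\in\Delta$.

By a separation argument, every Pareto-optimal objective vector is then matched, to within $\varepsilon$ in each objective, by a solution of the restriction.

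Dowson, Morton and Downward [5] study bi-objective multistage stochastic programs, whose cost-to-go functions are convex in the state and concave in the weight. A Benders cut computed at one weight, called a *saddle cut*, remains valid at all others. In their hydro-thermal experiment, the last of nine weights takes 93 iterations from scratch and one iteration when earlier cuts are kept. Raith et al. [13] use cuts of the same form in a different simplex-based method. Both papers analyze exact termination. The experiment suggests a quantitative question: *if cuts are shared as well as possible, what does one more weight cost in the worst case?*

Two related counts are understood. The first is the number of scalarized problems needed for accuracy $\varepsilon$. Its worst-case order is $\varepsilon^{-(o-1)/2}$. This goes back to the approximation of convex bodies by polytopes [3, 6]; see [1, 14] for algorithms.

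The second is the cost of one scalarized problem. Minimizing a convex function of $n$ variables takes $\Theta(n\log(1/\varepsilon))$ cuts in the worst case [11]. For a sum of Lipschitz convex functions that depend on $n_i$ variables each, with $D=\sum_in_i$, Dong et al. [4] show that $O(D\log(D/\varepsilon))$ evaluations of individual terms suffice and that $\Omega(D\log(1/\varepsilon))$ are needed.

The product of the two counts is the best bound for the whole frontier that we can derive from earlier work. We show that the true answer is smaller: on average, a scalarized problem costs $O(n)$ solves per node, *whatever the accuracy*. Under the normalization and strict feasibility assumptions of Section 2.1, we obtain:

- i) an algorithm that moves between nearby scalarized problems at an amortized cost of $O((n+o)N)$ subproblem solves (Theorem 1), and so computes an $\varepsilon$-certificate with no multiplicative logarithm (Theorem 2);
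- ii) a lower bound for deterministic algorithms, which matches for fixed $o$ and $\rho$ when either the state dimension or the branching is bounded (Theorem 3); and
- iii) a two-variable example on which the bi-objective Benders algorithm of [5], started without cuts, never terminates (Proposition 1).

From [4] we borrow the idea of keeping an inner and an outer approximation of each block, querying at the mean of a distribution on the outer approximation, and crediting whichever side improves. The grid of reference points is in the spirit of [3, 6]. The new ingredients are a second distribution, on weights and multipliers, and a potential function that carries over from one scalarized problem to the next.

We count the nodes of the tree explicitly and do not exploit stagewise independence. For single-objective bounds that do, see [9, 10, 15].

Section 2 fixes the model and collects facts about log-concave distributions. Section 3 presents and analyzes the algorithm, Section 4 proves the lower bound, and Section 5 gives the example.

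## 2 Preliminaries

### 2.1 Node solves and saddle cuts

Consider a scenario tree with $N\ge2$ nodes, of which $M$ are not leaves. Each non-leaf node chooses $n\ge1$ state variables and passes them to its children. The vector $x\in\mathbb R^{nM}$ collects all states. The matrix $E_i$ selects the $n_i\le 2n$ coordinates that form the incoming and outgoing states of node $i$.

Node $i$ also chooses controls $u$ such that $(E_ix,u)$ lies in a polytope $P_i$. It incurs an affine cost vector $C_i(E_ix,u)\in\mathbb R^o$, which includes the probability of the node. Thus:

$$f_i(y,\lambda)=\min_u\{\lambda^\top C_i(y,u):(y,u)\in P_i\},\qquad V(\lambda)=\min_x\sum_{i=1}^Nf_i(E_ix,\lambda).\tag{2}$$

With bounded variables, the multistage model of [5] takes this form when its tree is written out. The case $N=2$ is Benders decomposition. Let $Y_i$ be the projection of $P_i$ onto $y$.

**Assumption 1** *We know numbers $R_i>0$ with $\sum_iR_i\le1$ such that $C_i(P_i)\subseteq[0,R_i]^o$.*

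**Assumption 2** *We know $\rho\in(0,1]$ such that $[-\rho,\rho]^{n_i}\subseteq Y_i\subseteq[-1,1]^{n_i}$ for all $i$.*

The first assumption fixes the unit in which $\varepsilon$ is measured. The second says that a strictly feasible state trajectory is known and has been moved to the origin. It excludes equations that tie states together without any control. Relatively complete recourse is not required.

The data are accessed through *node solves*. A node solve takes a node $i$, a point $\hat y$, and a weight $\hat\lambda\in\Delta$.

- If $\hat y\notin Y_i$, it returns a feasibility cut $a^\top y\le a^\top\hat y$, with $a\ne0$, that is valid on $Y_i$.
- Otherwise, it returns the cost vector $\hat z$ of an optimal solution and a subgradient $\beta$ of $f_i(\cdot,\hat\lambda)$ at $\hat y$.

Define:

$$K_i=\{(y,z):C_i(y,u)\le z\le2R_i\mathbf 1\text{ for some }u\text{ with }(y,u)\in P_i\}.$$

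In the second case, $(\hat y,\hat z)\in K_i$, and every $(y,z)\in K_i$ satisfies the saddle cut:

$$\hat\lambda^\top z\ge\hat\lambda^\top\hat z+\beta^\top(y-\hat y).\tag{3}$$

For $o=2$, the substitution $z=(\mu+\varphi,\varphi)$ gives the form used in [5].

We maintain polytopes $I_i\subseteq K_i\subseteq O_i$. The outer polytope $O_i$ is $[-1,1]^{n_i}\times[0,2R_i]^o$ intersected with all cuts returned for node $i$. The inner polytope $I_i$ is the convex hull of $[-\rho,\rho]^{n_i}\times\{R_i\mathbf 1\}$ and all points $(\hat y,\hat z)$ returned for node $i$. Put:

$$O=\{(x,z_1,\dots,z_N):(E_ix,z_i)\in O_i\text{ for all }i\},$$

and define $I$ in the same way. Write $Z=\sum_iz_i$, and let $\underline V(\lambda)$ and $\overline V(\lambda)$ be the minima of $\lambda^\top Z$ over $O$ and $I$, respectively. Then $0\le\underline V\le V\le\overline V\le1$. A minimizer over $I$ prescribes the states of a feasible policy whose weighted cost is at most $\overline V(\lambda)$.

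At all times we have:

$$[-\rho,\rho]^{nM}\times\prod_i[R_i,2R_i]^o\ \subseteq\ O\ \subseteq\ [-1,1]^{nM}\times\prod_i[0,2R_i]^o.\tag{4}$$

### 2.2 Log-concave distributions

Let $F$ be a continuous convex function that attains its minimum on a closed convex set $S$ of dimension $k$. Suppose that $e^{-F/t}$ is integrable over $S$ for all $t>0$, with respect to Lebesgue measure on the affine hull. Define:

$$L_t(F)=\log\int_Se^{-(F-\min F)/t}.$$

The following facts are essentially known; see [8] for (b) and [2, 7] for (c). We include short proofs.

**Lemma 1** *Let $\mathbb P$ and $\mathbb E$ refer to the density on $S$ proportional to $e^{-F/t}$. Then:*

*(a) $L_{st}(F)\le L_t(F)+k\log s$ for all $s\ge1$;*

*(b) $\mathbb EF\le\min F+kt$; and*

*(c) $\mathbb P(\psi\ge\mathbb E\psi)\ge1/e$ for every continuous, concave, integrable $\psi$.*

*Proof* Translate so that $\min F=F(0)=0$. Convexity gives $F(w/s)\le F(w)/s$, and $S/s\subseteq S$. Hence $\int_Se^{-F(w)/(st)}dw\le\int_Se^{-F(w/s)/t}dw\le s^k\int_Se^{-F/t}$, which is (a).

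By Jensen's inequality, $L_{st}(F)-L_t(F)=\log\mathbb Ee^{(1-1/s)F/t}\ge(1-1/s)\,\mathbb EF/t$. Combining this with (a) and letting $s\downarrow1$ gives (b).

For (c), let $T(a)=\mathbb P(\psi\ge a)$. A log-concave density defines a log-concave measure [12], so concavity of $\psi$ makes $-\log T$ convex. As for any random variable, $\mathbb P(T(\psi)\le u)\le u$ for $u\in[0,1]$. Therefore $\mathbb E[-\log T(\psi)]\le1$, and Jensen's inequality gives $-\log T(\mathbb E\psi)\le1$. $\square$

## 3 A sweep over reference points

Instead of prescribing weights, we prescribe *reference points* $q\in\mathbb R^o$ and let the algorithm choose the weights. For a continuous concave function $w$ on $\Delta$, define its *envelope*:

$$e_w(q)=\max_{\lambda\in\Delta}\big\{w(\lambda)-\lambda^\top q-\tfrac12\|\lambda\|^2\big\}.$$

Unmarked norms are Euclidean. We measure the error at $q$ by the gap:

$$\Gamma(q)=e_{\overline V}(q)-e_{\underline V}(q)\in[0,1].$$

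The gap never increases as solves are made.

Each of its two terms comes from a convex minimization problem. On the primal side, define on $O$:

$$G_q(x,z)=\max_{\lambda\in\Delta}\big\{\lambda^\top(Z-q)-\tfrac12\|\lambda\|^2\big\}.$$

On the dual side, let $\Pi=\{(\pi_1,\dots,\pi_N):\sum_iE_i^\top\pi_i=0\}$, and define on $\Delta\times\Pi$:

$$H_q(\lambda,\pi)=\lambda^\top q+\tfrac12\|\lambda\|^2+\sum_i\sigma_i(\lambda,\pi_i),\qquad \sigma_i(\lambda,\pi_i)=\max_{(y,z)\in I_i}\{\pi_i^\top y-\lambda^\top z\}.$$

The minimax theorem gives $\min G_q=e_{\underline V}(q)$. Dualizing the constraints $y_i=E_ix$ in the linear program for $\overline V(\lambda)$ gives $\overline V(\lambda)=-\min_{\pi\in\Pi}\sum_i\sigma_i(\lambda,\pi_i)$, and so $\min H_q=-e_{\overline V}(q)$. Thus:

$$\Gamma(q)=-\min G_q-\min H_q.\tag{5}$$

The construction of $I_i$ also gives:

$$\rho\|\pi_i\|_1-R_i\le\sigma_i(\lambda,\pi_i)\le\|\pi_i\|_1,\tag{6}$$

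so $e^{-H_q/t}$ is integrable for all $t>0$.

The sets $O$ and $\Delta\times\Pi$ have dimensions $k_1=nM+oN$ and $k_2=\sum_in_i-nM+o-1$. Set:

$$d=2(n+o)N,\qquad\text{so that}\qquad k_1+k_2+N\le d.$$

The algorithm follows a schedule of reference points and tolerances. Call two pairs $(q,\delta)$ and $(q',\delta')$, with $\delta,\delta'>0$, *adjacent* if:

$$\tfrac12\le\delta'/\delta\le2\qquad\text{and}\qquad\|q-q'\|^2\le\min\{\delta,\delta'\}.$$

A *schedule* is a sequence $(q_0,\delta_0),\dots,(q_m,\delta_m)$ in which $\delta_0=1$ and consecutive pairs are adjacent.

---

**Algorithm 1:** Reference-point sweep

**for** $j=0,\dots,m$, set $q\leftarrow q_j$ and $t\leftarrow\delta_j/d$, and repeat the following **while** $\Gamma(q)>\delta_j$:

1. Let $(x,z)\in O$ and $(\lambda,\pi)\in\Delta\times\Pi$ be independent, with densities proportional to $e^{-G_q/t}$ and $e^{-H_q/t}$. Compute their means $(\bar x,\bar z)$ and $(\bar\lambda,\bar\pi)$.
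2. Choose a node $i$ that maximizes $\gamma_i=\bar\pi_i^\top E_i\bar x-\bar\lambda^\top\bar z_i-\mathbb E\,\sigma_i(\lambda,\pi_i)$.
3. Solve node $i$ at the point $E_i\bar x$ and the weight $\bar\lambda$. Update $O_i$ and $I_i$.

---

Only step 3 consults the problem data. The other steps use the stored cuts and points.

### 3.1 Bounds

Quantities such as $\Gamma$ are nonnegative for *every* reference point. This lets us bound them at a nearby point by reflecting through the current one.

**Lemma 2** *Let $\phi=e_w-b$, where $b$ is convex and $\phi\ge0$ on $\mathbb R^o$. Then $\phi(q')\le2\phi(q)+\|q'-q\|^2$ for all $q$ and $q'$.*

*Proof* Let $h=q'-q$, and let $\lambda^*$ attain the maximum defining $e_w(q)$. By strong concavity, the maximand at $\lambda$ is at most $e_w(q)-\frac12\|\lambda-\lambda^*\|^2$. Hence:

$$e_w(q\pm h)\le e_w(q)\mp h^\top\lambda^*+\tfrac12\|h\|^2.$$

Adding the two inequalities and using convexity of $b$ gives $\phi(q+h)+\phi(q-h)\le2\phi(q)+\|h\|^2$. Now use $\phi(q-h)\ge0$. $\square$

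Envelopes are convex, so Lemma 2 applies to three functions of $q$:

- the gap $\Gamma(q)$;
- $G_q(x,z)-\min G_q$ for fixed $(x,z)\in O$, because $G_q(x,z)$ is the envelope of $\lambda\mapsto\lambda^\top Z$; and
- $H_q(\lambda,\pi)-\min H_q$ for fixed $(\lambda,\pi)$, because this is $e_{\overline V}(q)$ plus an affine function.

**Lemma 3** *For each $\lambda_0\in\Delta$, there is $q\in[-3,3]^{o-1}\times\{0\}$ with $\overline V(\lambda_0)-\underline V(\lambda_0)\le\Gamma(q)$.*

*Proof* Let $Z\in[0,2]^o$ be the total cost vector of a point of $O$ attaining $\underline V(\lambda_0)$, and put $q=Z-\lambda_0\in[-1,2]^o$. Since $\underline V(\lambda)\le\lambda^\top Z$ for all $\lambda$:

$$e_{\underline V}(q)\le\max_{\lambda\in\Delta}\{\lambda^\top\lambda_0-\tfrac12\|\lambda\|^2\}=\tfrac12\|\lambda_0\|^2.$$

Evaluating the maximand of $e_{\overline V}(q)$ at $\lambda_0$ gives $e_{\overline V}(q)\ge\overline V(\lambda_0)-\underline V(\lambda_0)+\frac12\|\lambda_0\|^2$. Subtracting proves the inequality. Finally, $\Gamma$ is unchanged when a multiple of $\mathbf 1$ is added to $q$, so we may subtract the last coordinate of $q$ from all coordinates. $\square$

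### 3.2 Convergence

For the current polytopes and $t=\delta/d$, define the potential:

$$\Phi(q,\delta)=\log\int_Oe^{-G_q/t}+\log\int_{\Delta\times\Pi}e^{-H_q/t},$$

and its normalized part $\Psi(q,\delta)=L_t(G_q)+L_t(H_q)$. By (5):

$$\Phi(q,\delta)=\Psi(q,\delta)+d\,\Gamma(q)/\delta.\tag{7}$$

We show that each solve lowers the potential by a constant, and that moving to an adjacent pair raises it by only $O(d)$. The potential is never reset, so the changes telescope.

**Lemma 4** *Each node solve made by Algorithm 1 at $(q,\delta)$ decreases $\Phi(q,\delta)$ by at least $1/4$.*

*Proof* Since $\bar\pi\in\Pi$, we have $\sum_i\bar\pi_i^\top E_i\bar x=0$. By independence, the definitions of $G_q$ and $H_q$, Lemma 1(b), and (5):

$$\begin{aligned}\sum_i\gamma_i&=-\mathbb E\big[\lambda^\top(Z-q)-\tfrac12\|\lambda\|^2\big]-\mathbb EH_q\\&\ge-\mathbb EG_q-\mathbb EH_q\ \ge\ \Gamma(q)-(k_1+k_2)t.\end{aligned}$$

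A solve is made only if $\Gamma(q)>dt$. The sum is therefore at least $Nt$, and the chosen node has $\gamma_i\ge t$.

An update shrinks $O$ and increases $H_q$, so neither integral in $\Phi$ increases. Write $\bar y=E_i\bar x$. There are two cases.

*Case i): $\bar y\notin Y_i$, or the solve returns $\hat z$ with $\bar\lambda^\top\hat z\ge\bar\lambda^\top\bar z_i$.* In the first event put $\ell=-a^\top E_ix$, and in the second put $\ell=\bar\lambda^\top z_i-\beta^\top E_ix$. The linear function $\ell$ is nonconstant, and every point satisfying the new cut has $\ell\ge\mathbb E\ell$. The event $\ell=\mathbb E\ell$ has probability zero. Lemma 1(c), applied to $-\ell$, shows that the first integral is multiplied by at most $1-1/e$.

*Case ii): the solve returns $\hat z$ with $\bar\lambda^\top\hat z<\bar\lambda^\top\bar z_i$.* Adding $(\bar y,\hat z)$ to $I_i$ replaces $H_q$ by $H_q+\max\{\psi,0\}$, where:

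$$\psi(\lambda,\pi)=\pi_i^\top\bar y-\lambda^\top\hat z-\sigma_i(\lambda,\pi_i).$$

This function is concave, and $\mathbb E\psi>\gamma_i\ge t$. By Lemma 1(c), $\mathbb P(\psi\ge t)\ge1/e$. The second integral is therefore multiplied by:

$$\mathbb Ee^{-\max\{\psi,0\}/t}\le1-\frac1e\Big(1-\frac1e\Big).$$

Both factors are less than $e^{-1/4}$. $\square$

**Lemma 5** *Fix the polytopes, and let $(q,\delta)$ and $(q',\delta')$ be adjacent. Then:*

$$\Gamma(q')\le2\Gamma(q)+\delta'\qquad\text{and}\qquad\Psi(q',\delta')\le\Psi(q,\delta)+3d.$$

*Proof* The first inequality follows from Lemma 2. Applying Lemma 2 with $q$ and $q'$ exchanged gives, pointwise on $O$:

$$G_{q'}-\min G_{q'}\ge\tfrac12(G_q-\min G_q)-\tfrac12\delta'.$$

Let $t=\delta/d$ and $t'=\delta'/d$, so that $1\le2t'/t\le4$. By Lemma 1(a):

$$L_{t'}(G_{q'})\le L_{2t'}(G_q)+d/2\le L_t(G_q)+k_1\log4+d/2.$$

The same argument applies to $H$, with $k_2$ in place of $k_1$. Add the two bounds and use $1+\log4<3$. $\square$

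**Theorem 1** *Let Assumptions 1 and 2 hold. For any schedule $(q_0,\delta_0),\dots,(q_m,\delta_m)$, Algorithm 1 terminates with $\Gamma(q_j)\le\delta_j$ for all $j$, after at most*

$$4d\,\big(11m+5+\log(1/\rho)\big)$$

*node solves.*

*Proof* For fixed $(q,\delta)$, relations (4) and (6) bound $\Phi(q,\delta)$ from below. Each while loop therefore ends, by Lemma 4. Since gaps never increase, $\Gamma(q_j)\le\delta_j$ still holds at termination.

Let $s_j$ be the number of solves in step $j$, and let $\Psi_j$ be the value of $\Psi(q_j,\delta_j)$ at the end of that step. We have $s_0=0$, because $\Gamma\le1$. At the start of step $j\ge1$, Lemma 5 gives:

$$\Gamma(q_j)\le2\delta_{j-1}+\delta_j\le5\delta_j,\qquad\Psi(q_j,\delta_j)\le\Psi_{j-1}+3d.$$

By (7), the potential is at most $\Psi_{j-1}+8d$ at the start of the step and at least $\Psi_j$ at its end. Summing Lemma 4 over all solves gives:

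$$\tfrac14\sum_js_j\le\Psi_0-\Psi_m+8dm.\tag{8}$$

It remains to bound $\Psi_0-\Psi_m$. Let $\Phi_0$ denote the potential at $(q_0,1)$ for the initial polytopes. Let $\Phi^*$ and $\Psi^*$ denote the values at $(q_0,1)$ for the *final* polytopes. Adjacency is symmetric, so we may apply Lemma 5 backward along the schedule to obtain:

$$\Psi^*\le\Psi_m+3dm.\tag{9}$$

We now compare $\Phi_0$ with $\Phi^*$, where $t=1/d$. On the larger box in (4) we have $Z\in[0,2]^o$, so $G_{q_0}$ varies by at most $2$. The volumes of the two boxes have ratio at most $(2/\rho)^{k_1}$. The logarithm of the first integral has therefore fallen by at most $2d+k_1\log(2/\rho)$.

By (6), the initial value of $\sum_i\sigma_i$ is at least $\rho\|\pi\|_1-1$, and the final value is at most $\|\pi\|_1$. Rescaling $\pi$ by $\rho$ shows that the logarithm of the second integral has fallen by at most $d+k_2\log(1/\rho)$.

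Using (7) and $0\le\Gamma\le1$, we conclude that:

$$\Psi_0\le\Phi_0\le\Phi^*+3d+d\log(2/\rho)\le\Psi^*+5d+d\log(1/\rho).$$

Combine this with (8) and (9). $\square$

The proof does not require the schedule to be known in advance, so a decision maker may steer the reference point interactively. A jump of length $r$ at tolerance $\delta$ takes $O(\log(2+r^2/\delta))$ steps: double the tolerance until it reaches $r^2$, move, and halve it back.

**Theorem 2** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1]$, and put $\delta=4\varepsilon/(o+7)$. There is a schedule with*

$$m\le\log_2(1/\delta)+\big(2+6/\sqrt\delta\big)^{o-1}$$

*for which Algorithm 1 produces an $\varepsilon$-certificate. For fixed $o$, the number of node solves is*

$$O\Big(nN\big(\varepsilon^{-(o-1)/2}+\log(1/\rho)\big)\Big).$$

*Proof* Cover $[-3,3]^{o-1}\times\{0\}$ by a cubic grid with spacing $\sqrt\delta$ and $\lceil6/\sqrt\delta\rceil+1$ points per side. Order the grid along a path in which consecutive points are neighbors. The schedule stays at the first point with tolerances $\max\{2^{-j},\delta\}$ for $j=0,\dots,\lceil\log_2(1/\delta)\rceil$. It then visits the remaining points with tolerance $\delta$. This gives the bound on $m$, and Theorem 1 gives the bound on the number of solves.

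At termination, $\Gamma\le\delta$ on the grid. Each $q\in[-3,3]^{o-1}\times\{0\}$ has squared distance at most $(o-1)\delta/4$ from the grid. Lemma 2 gives $\Gamma(q)\le2\delta+(o-1)\delta/4=\varepsilon$, and Lemma 3 completes the proof. $\square$

## 4 A lower bound

We now show that sharing cuts cannot save much more. The lower bound holds even if the algorithm only estimates $V$, and even if its error is averaged over the weights, as in the area-based bounds of [5].

**Theorem 3** *For each $o\ge2$ there are $a_o,\varepsilon_o>0$ with the following property. Fix a tree, $n\ge1$, and $\varepsilon\in(0,\varepsilon_o]$. Consider a deterministic algorithm that accesses (2) only through node solves. Suppose that, for every instance satisfying Assumptions 1 and 2 with $\rho=1$ and every valid choice of answers, it outputs an estimate of $V$ whose mean absolute error over $\Delta$ is at most $\varepsilon$. Then, in the worst case, it makes at least*

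$$a_o\max\{nM,N\}\,\varepsilon^{-(o-1)/2}$$

*node solves.*

The idea is to hide a separate $n$-dimensional problem near each weight of a grid, so that one solve gives information about only a bounded number of them. On each hidden problem we use the classical resisting oracle for the cube [11].

*Proof* We first prove the bound involving $nM$.

*The instances.* Write $\lambda'$ for the first $o-1$ coordinates of $\lambda$. Let $h$ be the reciprocal of a positive integer, let $\mathcal G=\{0,h,\dots,1\}^{o-1}$, and put $\eta=h^2/8$. For $c\in\mathcal G$, define $\zeta_c\in[0,o]^o$ by:

$$\zeta_{c,k}=1+\|c\|^2-2c_k\quad(k<o),\qquad\zeta_{c,o}=1+\|c\|^2.$$

For $\lambda\in\Delta$, this gives $\lambda^\top\zeta_c=1+\|\lambda'-c\|^2-\|\lambda'\|^2$.

All states range freely over $[-1,1]^n$. Declare one child of each non-leaf node *active*, and give all other nodes zero cost. An active node $i$ with incoming state $y$ chooses a probability vector $p$ on $\mathcal G$ and a number $\theta\in[0,\eta]$ subject to:

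$$\theta\ge\eta\big(g_{ic}(y)-2(1-p_c)\big),\qquad c\in\mathcal G.\tag{10}$$

Here the $g_{ic}:[-1,1]^n\to[0,1]$ are convex polyhedral functions, to be specified. The cost vector of the node is:

$$\kappa\Big(\sum_cp_c\zeta_c+\theta\mathbf 1\Big),\qquad\kappa=\frac1{2(o+1)M}.$$

Since $\theta=\eta$ is always feasible, Assumption 2 holds with $\rho=1$. Assumption 1 holds with $R_i=1/(2M)$ at active nodes and $R_i=1/(2N)$ elsewhere. Active nodes have distinct parents, so $V(\lambda)$ is the sum over active nodes of $\min_yf_i(y,\lambda)$.

*Locality.* Define:

$$S(\lambda)=\Big\{c\in\mathcal G:\|\lambda'-c\|^2\le\min_{c'\in\mathcal G}\|\lambda'-c'\|^2+2\eta\Big\}.$$

Suppose that $p_c>0$ for some $c\notin S(\lambda)$, and move this mass to a grid point nearest to $\lambda'$. The term $\sum_cp_c\lambda^\top\zeta_c$ falls by more than $2\eta p_c$, while $\theta$ need rise by at most $2\eta p_c$. Thus every optimal $p$ is supported on $S(\lambda)$. Constraint (10) is redundant when $p_c=0$. It follows that the optimal value and optimal solutions at $(y,\lambda)$ depend only on the numbers $g_{ic}(y)$ with $c\in S(\lambda)$.

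Fix a grid cell containing $\lambda'$. A grid point that is not a corner of this cell exceeds the minimum squared distance by at least $h^2>2\eta$. Hence $|S(\lambda)|\le2^{o-1}$.

If $\lambda$ lies in the *box* $\|\lambda'-c\|_\infty\le h/4$, then every other grid point exceeds the minimum by at least $h^2/2>2\eta$. Hence $S(\lambda)=\{c\}$, and:

$$f_i(y,\lambda)=\kappa\big(\lambda^\top\zeta_c+\eta\,g_{ic}(y)\big).\tag{11}$$

*The adversary.* For each pair $(i,c)$, the adversary assigns signs $s_l$ to the coordinates $l$ of $y$, one at a time. The *current* $g_{ic}$ is the maximum of $0$ and the pieces $(1+s_ly_l)/2$ for assigned $l$. The pair is *full* once all $n$ coordinates are assigned.

Suppose that active node $i$ is solved at $(\hat y,\hat\lambda)$; we may assume that the states lie in the cube. For each $c\in S(\hat\lambda)$ whose pair is not full, the adversary picks an unassigned $l$ with the largest $|\hat y_l|$ and chooses $s_l$ so that $s_l\hat y_l=|\hat y_l|$. It then answers from the linear program built on the current functions.

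Adding further pieces $(1\pm y_l)/2$ on unassigned coordinates does not change $g_{ic}(\hat y)$ for $c\in S(\hat\lambda)$, and it can only increase $f_i(\cdot,\hat\lambda)$. By locality, the returned cost vector and subgradient therefore remain valid after any such additions.

*Counting.* Let $\mathcal G'$ be the set of grid points whose boxes lie in $\{\lambda':\lambda\in\Delta\}$. As $h\to0$, we have $h^{o-1}|\mathcal G'|\to1/(o-1)!$, and the fraction of $\Delta$ covered by these disjoint boxes tends to $2^{1-o}$. For small $h$, therefore, $|\mathcal G'|\ge h^{1-o}/o!$ and the fraction is at least $2^{-o}$.

Suppose that the algorithm stops after at most $2^{-o}nM|\mathcal G'|$ solves. Each solve makes at most $2^{o-1}$ assignments, so at most $M|\mathcal G'|/2$ pairs are full. Complete the instance in two ways:

- in instance $A$, add $(1+y_l)/2$ for every unassigned coordinate, so that $\min g_{ic}=0$ for all pairs;
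- in instance $B$, add both $(1+y_l)/2$ and $(1-y_l)/2$, so that $\min g_{ic}=1/2$ for pairs that are not full.

Both instances are consistent with all answers, and $V^B\ge V^A$ everywhere. By (11), on the box of $c$ the difference $V^B-V^A$ is $\kappa\eta/2$ times the number of active nodes $i$ for which $(i,c)$ is not full. Its mean over $\Delta$ is thus at least:

$$2^{-o}\cdot\frac{\kappa\eta}2\cdot\frac M2=\frac{h^2}{2^{o+6}(o+1)}.$$

Take the smallest admissible $h$ for which this exceeds $2\varepsilon$. Then $h$ has order $\sqrt\varepsilon$, and no single output is accurate for both instances. This proves the bound involving $nM$.

For the bound involving $N$, make every node active, replace $M$ by $N$ in $\kappa$ and $R_i$, and let each $g_{ic}$ be a constant. The adversary fixes $g_{ic}=0$, and calls the pair full, when node $i$ is first solved at a weight $\hat\lambda$ with $c\in S(\hat\lambda)$. The remaining constants are $0$ in instance $A$ and $1/2$ in instance $B$. The same count applies, with $(1,N)$ in place of $(n,M)$. $\square$

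In these instances, the unknown data of a node do not involve its outgoing state. The bound therefore also holds if a solve may optimize the outgoing state against stored cuts, as in nested Benders decomposition.

**Corollary 1** *Fix $o$ and $\rho$, and consider trees in which each node has at most $b$ children. Under Assumptions 1 and 2, and for $\varepsilon\le\varepsilon_o$, the bounds of Theorems 2 and 3 differ by a factor $O(\min\{n,b\})$. If $n$ or $b$ is bounded, the deterministic worst-case number of node solves needed for an $\varepsilon$-certificate is $\Theta(nN\varepsilon^{-(o-1)/2})$.*

*Proof* A certificate provides an estimate with error at most $\varepsilon$, and instances with margin $1$ also have margin $\rho$. Since $N\le(b+1)M$, we have $nN/\max\{nM,N\}\le\min\{n,b+1\}$. $\square$

In particular, bi-objective Benders decomposition with $n$ linking variables needs $\Theta(n/\sqrt\varepsilon)$ solves in the worst case.

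## 5 A simple example

Algorithm 1 takes steps whose length is fixed by the tolerance. Algorithm 2 of [5] instead takes simplex steps. Starting from the scalar weight $\lambda=1$, it adds a cut and re-solves the master problem and subproblem. It then lowers $\lambda$ to the first value at which either optimal basis ceases to be optimal, and adds a cut there. A sweep ends when $\lambda=0$. Theorem 2 of [5] asserts finite convergence, but these steps can accumulate at a positive weight.

Consider the following problem, with $x$ in the master problem and $y$ in the subproblem:

$$\min\ (x,\ y-2x)\quad\text{s.t.}\quad0\le x\le1,\quad y=1+x,\quad y\ge0.\tag{12}$$

It satisfies the recourse and compactness assumptions of [5]. For weights $(\lambda,1-\lambda)$, the unique optimum has $x=0$ when $\lambda>1/2$, and $x=1$ when $\lambda<1/2$.

The subproblem has value $(1-\lambda)(1+x)$ and a unique dual solution. With $z=(\mu+\varphi,\varphi)$, the master problem of [5] is:

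$$\begin{aligned}\min_{x,z}\quad&(3\lambda-2)x+\lambda z_1+(1-\lambda)z_2\\ \text{s.t.}\quad&\lambda_kz_1+(1-\lambda_k)z_2\ge(1-\lambda_k)(1+x)\quad\text{for each cut }k,\\&0\le x\le1,\quad|z_1-z_2|\le L_0,\quad z_2\ge-M_0,\end{aligned}$$

where $L_0$ and $M_0$ are that algorithm's large constants.

**Proposition 1** *Let $L_0\ge1$ and $M_0\ge0$. On problem (12), Algorithm 2 of [5], started without cuts, visits only weights above $1/2$ and only the trial point $x=0$. It therefore never finishes its first sweep and never finds the Pareto-optimal solution with $x=1$.*

*Proof* The first master problem has $\lambda=1$ and no cuts, and it selects $x=0$. Every later master problem is solved at a weight at which a cut has already been added. Deleting redundant cuts does not affect its feasible region.

Suppose inductively that all cut weights, including the current weight $\lambda$, exceed $1/2$. The cut at $\lambda$ bounds the objective below by $(2\lambda-1)x+1-\lambda$. The feasible point $x=0$, $z=(0,1)$ has value $1-\lambda$. Hence every optimal solution has $x=0$.

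Let $(0,z)$ be the solution of any optimal basis, and put $\theta=\max_k(1-\lambda_k)<1/2$. The point $(1,z+\theta\mathbf 1)$ is feasible. At weight $1/2$, its objective value is lower than that of $(0,z)$ by $1/2-\theta>0$, so the basis is not optimal there.

The weights at which this basis is optimal form a closed interval containing $\lambda$. Its left end must therefore exceed $1/2$. The next weight is at least this left end, which completes the induction. $\square$

The proof in [5] bounds the number of master bases by discarding redundant cuts. Here only two cuts need be stored at any time, but one of them is replaced at every step. Proposition 1 concerns the deterministic algorithm as stated. We make no claim about the randomized variants in [5], or about other initializations.

## 6 Conclusion

Under our normalization and strict feasibility assumptions, and for a fixed number of objectives, shared saddle cuts bring the amortized cost of a scalarized problem down to $O(n)$ solves per node, independently of the accuracy. When the state dimension or the branching is bounded, no deterministic method improves on the resulting total by more than a constant factor in the worst case.

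Three matters remain open. Like the center-of-gravity method, Algorithm 1 uses exact means, and we have not analyzed the running time of a version based on sampling. A gap of order $\min\{n,b\}$ remains when both the state dimension and the branching are large. Finally, on general trees our lower bound uses node-dependent data, so it does not limit the further savings that stagewise independence may allow.
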